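# Every log-concave family has an approximate Euclidean mirror for the 2-Wasserstein distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint Euclidean mirror represents a family of probability distributions, such as the responses of a language model under different tuning parameters, by points whose Euclidean distances reproduce the distances between the distributions. Existing theory assumes that such a representation exists. We prove that it does, up to a universal factor, whenever the distributions are log-concave and the distance is the 2-Wasserstein distance. More precisely, the set of all log-concave distributions on $\mathbb R^q$ embeds in Hilbert space with distortion at most $200$, for every $q$. The embedding runs the stochastic localization sampler of each distribution on one shared Brownian path. For a Lipschitz family of log-concave distributions on a bounded $d$-dimensional parameter set, we obtain a mirror with distortion $400$ and additive error $\varepsilon$ in dimension $O(d\log(1/\varepsilon))$. Distortion one is impossible even for Gaussians. No universal bound holds for a $p$-Wasserstein distance with $1\le p<\infty$ and $p\neq2$, or without log-concavity.

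## 1 Introduction

Generative models are increasingly compared through the distributions of their outputs. Baum et al. (2026) organize such comparisons with a *joint Euclidean mirror*: a map from tuning parameters to Euclidean space that preserves the distances between response distributions. They estimate the mirror and use it to recover unknown parameters. Their theory assumes that an exact mirror exists. They note that this assumption is strong, and support it with empirical evidence.

In this work, we ask when the existence of a mirror can be proved. The Wasserstein geometry of general distributions is arbitrarily far from Euclidean, already on $\mathbb R^3$ (Andoni et al., 2018). We show that one shape constraint on the individual distributions removes this obstruction. We construct a map $\Phi$ into a Hilbert space such that, for all log-concave $\mu$ and $\nu$ on $\mathbb R^q$,
$$
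W_2(\mu,\nu)\le\|\Phi(\mu)-\Phi(\nu)\|\le200\,W_2(\mu,\nu).
$$
No smoothness, strong convexity or bound on condition numbers is needed, and the constant does not depend on $q$. Each $\Phi(\mu)$ is a random vector with law $\mu$. Thus all log-concave distributions can be coupled at once, with every pair coupled optimally up to a universal factor. The inequality remains true when one of the two laws is an arbitrary compactly supported distribution, so it also applies to empirical distributions.

Section 2 gives definitions and reviews earlier work, and Section 3 constructs the mirror. The results are stated in Section 4 and illustrated in Section 5. All proofs are in Appendix A.

## 2 Background and setup

Let $\mathcal F=\{F_x:x\in\mathcal X\}$ be a family of distributions on $\mathbb R^q$, with $\mathcal X\subset\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm, $\|V\|=(\mathbb E|V|^2)^{1/2}$ for a random vector $V$, and $W_p$ for the $p$-Wasserstein distance. A distribution is *log-concave* if it has a density $e^{-P}$, with $P$ convex and possibly infinite, on some affine subspace. Examples include all Gaussians and the uniform distributions on convex bodies.

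**Definition 1 (Approximate joint Euclidean mirror).** A map $f$ from $\mathcal X$ to a Euclidean or Hilbert space is a mirror for $(\mathcal F,\mathcal D)$ with *distortion* $\kappa$ and *additive error* $\varepsilon$ if, for all $x,x'\in\mathcal X$,
$$
\mathcal D(F_x,F_{x'})-\varepsilon\le|f(x)-f(x')|\le\kappa\,\mathcal D(F_x,F_{x'}).
$$
If no additive error is mentioned, then $\varepsilon=0$.

The exact mirrors of Baum et al. (2026), which extend those of Athreya et al. (2025), are continuous mirrors with $\kappa=1$ and $\varepsilon=0$. For $W_2$, exact mirrors are known for special families such as translations and dilations of one distribution (Hamm et al., 2023). For Gaussians, the mean and the square root of the covariance give distortion $\sqrt2$, by an inequality of Araki and Yamagami (1981). The standard general construction, linearized optimal transport, satisfies Hölder bounds with constants that depend on the dimension (Delalande and Mérigot, 2023). Li and Anantharam (2019) study simultaneous near-optimal couplings and their relation to embeddings.

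The sampler that we use is not new. It is the process of Föllmer (1985), or equivalently a form of the stochastic localization of Eldan (2013), and we follow the description of El Alaoui and Montanari (2022). Mikulincer and Shenfeld (2024) study its regularity as a function of the Brownian path. Couplings through a shared Brownian motion appear in Eldan et al. (2020). The closest work is Alberts et al. (2025), who define distances from such couplings and prove topological equivalence with $W_2$ on restricted classes. For the related deterministic sampler, Chewi et al. (2025) prove stability in terms of relative Fisher information. Our contribution is a linear, dimension-free upper bound in $W_2$ itself. We are not aware of an earlier bounded-distortion embedding of all log-concave laws, even for a fixed $q\ge2$.

## 3 Methodology

**Construction of the mirror.** Let $\mu$ be log-concave or compactly supported, and put
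$$
a^\mu(t,\theta)=\frac{\int y\,e^{\langle\theta,y\rangle-t|y|^2/2}\,\mu(dy)}{\int e^{\langle\theta,y\rangle-t|y|^2/2}\,\mu(dy)}.
$$
Given a standard Brownian motion $B$ in $\mathbb R^q$, define
$$
d\theta_t=a^\mu(t,\theta_t)\,dt+dB_t,\quad\theta_0=0,\qquad\Phi(\mu)=\lim_{t\to\infty}\theta_t/t.\tag{1}
$$
The equation has a unique strong solution, and $\Phi(\mu)$ has law $\mu$ (Section A.1). Up to a change of variables, (1) is the reverse stochastic differential equation of a diffusion model with the exact score. We use the same $B$ for every $\mu$, so that $\Phi(\mu)$ lies in the Hilbert space $\mathbb H$ of square-integrable $\mathbb R^q$-valued functions of $B$. The proposed mirror is $x\mapsto\Phi(F_x)$.

**Estimation at the observed parameters.** When only samples are available, we apply (1) to their empirical distributions.

> **Algorithm 1: Mirror estimation from shared noise**
>
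> **Input:** empirical distributions $\hat F_{x_1},\dots,\hat F_{x_m}$.
>
> 1. Draw independent Brownian paths $B^1,\dots,B^M$.
> 2. For each $i$ and $k$, let $Z_{ik}$ be the output of (1) for $\hat F_{x_i}$ and $B^k$.
> 3. Return $\hat\Psi_i=M^{-1/2}(Z_{i1},\dots,Z_{iM})$, for $i=1,\dots,m$.

By the law of large numbers, $|\hat\Psi_i-\hat\Psi_j|\to\|\Phi(\hat F_{x_i})-\Phi(\hat F_{x_j})\|$ as $M\to\infty$, with the samples held fixed. We analyze this limit and do not consider time discretization.

## 4 Theoretical results

The main result says that shared noise gives a near-optimal coupling as soon as one of the two distributions is log-concave.

**Theorem 1.** *Let $q\ge1$. Let $\nu$ be a log-concave distribution on $\mathbb R^q$, and let $\mu$ be log-concave or compactly supported. Then*
$$
W_2(\mu,\nu)\le\|\Phi(\mu)-\Phi(\nu)\|\le200\,W_2(\mu,\nu).
$$

*Proof.* See Sections A.1–A.3. ∎

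The sampler removes noise over infinitely many scales, and the direct estimate allows an error of order $W_2(\mu,\nu)$ at each of them. The task is to show that these errors do not accumulate. At each scale we compare the two samplers with a coupling that solves a penalized transport problem. The value of that problem decreases with the noise level, and its decrements control the errors. Their sum therefore telescopes.

We now pass to finite-dimensional mirrors. Below, $C$ denotes a universal constant.

**Assumption 1.** Every $F_x$ is log-concave.

**Assumption 2.** The set $\mathcal X\subset\mathbb R^d$ has diameter at most $\rho$, and $W_2(F_x,F_{x'})\le L|x-x'|$ for all $x,x'$.

**Theorem 2.** *Let $\mathcal D=W_2$, and suppose that Assumption 1 holds.*

1. *The family has a mirror in $\mathbb H$ with distortion $200$.*
2. *Any $m\ge2$ of its members have a mirror in $\mathbb R^c$ with distortion $400$, where $c\le C\log m$.*
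3. *If Assumption 2 also holds, then for every $\varepsilon>0$ the family has a continuous mirror in $\mathbb R^c$ with distortion $400$ and additive error $\varepsilon$, where $c\le Cd\log(2+L\rho/\varepsilon)$.*

*Proof.* See Section A.4. ∎

Estimating the mirror requires no eigenvalue condition and no alignment by an orthogonal matrix.

**Corollary 1.** *Under Assumption 1, for every $x$ and every empirical distribution $\hat F_x$,*
$$
\|\Phi(\hat F_x)-\Phi(F_x)\|\le200\,W_2(\hat F_x,F_x).
$$

*Proof.* Apply Theorem 1 with $\mu=\hat F_x$. ∎

Baum et al. (2026) use $W_1$ in their language model experiment. The same mirror represents $W_1$ up to an additive term.

**Corollary 2.** *Suppose that Assumption 1 holds and that $\operatorname{Var}_{F_x}(\varphi)\le C_P\int|\nabla\varphi|^2dF_x$ for all $x$ and all smooth $\varphi$. Then*
$$
W_1(F_x,F_{x'})\le\|\Phi(F_x)-\Phi(F_{x'})\|\le400\,W_1(F_x,F_{x'})+800\sqrt{C_P}.
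$$

*Proof.* See Section A.5. ∎

By the recent proof of the Kannan–Lovász–Simonovits conjecture (Bizeul et al., 2026, Theorem 1.1), one may take $C_P=C\sup_x\|\operatorname{Cov}F_x\|_{\rm op}$. If the covariance eigenvalues are $O(1/q)$, the additive term is therefore $O(q^{-1/2})$.

The final result shows why each restriction is present. Its third part is due to Andoni et al. (2018).

**Proposition 1.** *Consider mirrors in Hilbert space with no additive error.*

1. *There are four Gaussians on $\mathbb R^2$ for which every $W_2$ mirror has distortion greater than $1.3$.*
2. *For every $d\ge1$ and $p\in[1,\infty)$, there is a $d$-parameter family of log-concave laws on $\mathbb R$ for which every $W_p$ mirror has distortion at least $d^{|1/p-1/2|}$.*
3. *For infinitely many $m$, there are $m$ distributions on $\mathbb R^3$ for which every $W_2$ mirror has distortion at least $C^{-1}\sqrt{\log m}$.*

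*Proof.* See Section A.6. ∎

Hence $p=2$ is the only exponent in $[1,\infty)$ for which all log-concave families have mirrors of uniformly bounded distortion.

## 5 Illustrative examples

### 5.1 Gaussian and exponential families

For a Gaussian law, (1) is linear and gives
$$
\Phi(\mathcal N(b,\Sigma))=b+\int_0^\infty\Sigma(I+t\Sigma)^{-1}dB_t.
$$
The mirror is exact when only the mean varies.

Theorem 2 also covers families with no explicit transport maps. Let $P$ be convex with $0<\int e^{-P}<\infty$, and consider the densities proportional to
$$
\exp\{(\langle b,y\rangle-P(y))/T\},
$$
for all biases $b$ and temperatures $T>0$ for which they are integrable. This family has a $W_2$ mirror of distortion $200$, whatever $P$ and $q$ are.

### 5.2 Language model responses

Normalized embeddings of text responses have discrete, compactly supported laws, so Assumption 1 can hold for them only approximately. Suppose that each $F_x$ is compactly supported and lies within $W_2$ distance $\eta$ of a log-concave law $\nu_x$. Applying Theorem 1 to the pairs $(F_x,\nu_x)$ and $(F_{x'},\nu_x)$ gives
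$$
W_2(F_x,F_{x'})\le\|\Phi(F_x)-\Phi(F_{x'})\|\le200\{W_2(F_x,F_{x'})+2\eta\}.
$$
The construction does not require knowledge of $\nu_x$. The size of $\eta$ for a particular model is an empirical question that we do not address.

## 6 Discussion

For log-concave families under $W_2$, Euclidean realizability holds automatically up to a universal factor. The distance $\|\Phi(\mu)-\Phi(\nu)\|$ is itself exactly Hilbertian, so it can also serve as the dissimilarity in the framework of Baum et al. (2026).

We have not optimized the constant. The best distortion valid in all dimensions lies between $1.3$ and $200$. We do not claim that classical multidimensional scaling of Wasserstein distances attains this distortion. Also, the sampling error $W_2(\hat F_x,F_x)$ in Corollary 1 still decays slowly in high dimension. It would be interesting to know whether Theorem 1 holds for the deterministic probability flow sampler.

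## A Proofs of theoretical results

### A.1 The shared-noise coupling

Let $\mu_s=\mu*\mathcal N(0,sI)$, identified with its density, and let $S^\mu_s=-s\nabla\log\mu_s$. Let $Y\sim\mu$, let $N$ be an independent Brownian motion, and put $y_s=Y+N_s$. Differentiation gives
$$
S^\mu_s(y)=y-a^\mu(1/s,y/s),\qquad\nabla S^\mu_s(y)=I-s^{-1}\operatorname{Cov}(Y\mid y_s=y)\preceq I.\tag{2}
$$
If $\nu$ is log-concave, so is $\nu_s$, by Prékopa's theorem. Then $S_s^\nu$ is the gradient of a convex function and is $1$-Lipschitz. Consequently,
$$
\langle z-z',S^\nu_s(z)-S^\nu_s(z')\rangle\ge|S^\nu_s(z)-S^\nu_s(z')|^2.\tag{3}
$$

We use two standard facts about Gaussian observations. Let $V$ be a square-integrable random vector, $U$ a random vector, and $\beta$ a Brownian motion independent of $(U,V)$. Put $O_t=tV+\beta_t$ and $\hat V_t=\mathbb E[V\mid U,O_{[0,t]}]$.

- **Innovations theorem** (Liptser and Shiryaev, 2001). The process $O_t-\int_0^t\hat V_u\,du$ is a Brownian motion in the filtration generated by $U$ and $O$. In particular, it is independent of $U$.
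- **Duncan's formula** (Duncan, 1970). The conditional mutual information is $I(V;O_{[0,t]}\mid U)=\frac12\int_0^t\|V-\hat V_u\|^2du$.

**The map $\Phi$ is well defined.** By time inversion, $\theta_t=t\,y_{1/t}$ equals $tY$ plus an independent Brownian motion. Bayes' formula gives $\mathbb E[Y\mid\theta_{[0,t]}]=a^\mu(t,\theta_t)$. Hence $\theta$ solves (1), with $B$ its innovation process, and $\theta_t/t\to Y$.

If $\mu$ is compactly supported, the drift is globally Lipschitz in $\theta$. If $\mu$ is log-concave, the drift is $1/t$-Lipschitz by (2) and (3). It is also Lipschitz in $\theta$ near $(t,\theta)=(0,0)$, because $\mu$ has an exponential moment. In both cases pathwise uniqueness holds, and the Yamada–Watanabe theorem gives a unique strong solution. Since $\Phi(\mu)\sim\mu$, the lower bound in Theorem 1 follows.

**Notation.** Fix $\mu,\nu$ as in Theorem 1, and keep $Y$, $N$ and $B$ as above, so that $Y=\Phi(\mu)$. Let $\theta'$ solve (1) for $\nu$ with the same $B$. Put
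$$
Z=\Phi(\nu),\qquad z_s=s\,\theta'_{1/s},\qquad w=W_2(\mu,\nu),\qquad D=\|Y-Z-\mathbb E(Y-Z)\|.
$$
Note that $D$ is finite. Let $\mathcal A_s=\sigma(y_r:r\ge s)$. These $\sigma$-fields decrease in $s$. Their intersection is trivial by Blumenthal's law, since the law of $\theta_{[0,1]}$ is absolutely continuous with respect to Wiener measure.

Define the $\mathcal A_s$-measurable vectors
$$
\delta_s=y_s-z_s,\qquad\chi_s=S^\nu_s(z_s)-S^\mu_s(y_s).
$$
At a given scale $s$, write $\Delta_jh=\mathbb E[h\mid\mathcal A_{2^js}]-\mathbb E[h\mid\mathcal A_{2^{j+1}s}]$. Every square-integrable $\mathcal A_s$-measurable $h$ satisfies
$$
h=\mathbb Eh+\sum_{j\ge0}\Delta_jh\quad\text{in }L^2.\tag{4}
$$
For a random or deterministic function of $s$, put $\|h\|_*^2=\int_0^\infty\|h_s\|^2\,ds/s$.

**Lemma 1.** *We have $\mathbb E\chi_s=0$, and $\mathbb E[\chi_s\mid\mathcal A_\sigma]=(s/\sigma)\chi_\sigma$ for $\sigma\ge s$. Moreover,*
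$$
\int_0^\infty\mathbb E\langle\delta_s,\chi_s\rangle\frac{ds}s=\|\chi\|_*^2=\frac{D^2}2,\qquad\|\Delta_0\delta\|_*\le0.27D,\qquad\|\Delta_j\delta\|_*\le D\quad(j\ge1).
$$

*Proof.* The processes $\theta'$ and $B$ generate the same filtration, and the increments of $B$ after time $t$ are independent of $\mathcal A_{1/t}$. Therefore
$$
a^\nu(t,\theta'_t)=\mathbb E[Z\mid B_{[0,t]}]=\mathbb E[Z\mid\mathcal A_{1/t}].
$$
It follows that
$$
\xi_t=a^\mu(t,\theta_t)-a^\nu(t,\theta'_t)=\mathbb E[Y-Z\mid\mathcal A_{1/t}]
$$
is a continuous martingale running from $\mathbb E(Y-Z)$ to $Y-Z$.

Subtracting the two copies of (1) gives $\delta_s=s\int_0^{1/s}\xi_u\,du$, and (2) gives $\chi_s=\xi_{1/s}-\delta_s$. Integration by parts yields
$$
\delta_s=\xi_0+\int_0^{1/s}(1-su)\,d\xi_u,\qquad\chi_s=\int_0^{1/s}su\,d\xi_u.
$$
The first two claims follow.

The measure $d\|\xi_u\|^2$ has total mass $D^2$. For bounded $\varphi,\psi\ge0$ on $[0,1]$, the Itô isometry and the substitution $\tau=su$ give
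$$
\int_0^\infty\mathbb E\Big\langle\int_0^{1/s}\varphi(su)\,d\xi_u,\int_0^{1/s}\psi(su)\,d\xi_u\Big\rangle\frac{ds}s=D^2\int_0^1\varphi(\tau)\psi(\tau)\frac{d\tau}\tau.
$$
The pairs $(1-\tau,\tau)$ and $(\tau,\tau)$ both give $D^2/2$. For $\Delta_j\delta$, both functions equal $1-\tau$ restricted to $[2^{-j-1},2^{-j}]$. The last integral is then at most $\log2$. For $j=0$ it equals $\log2-5/8<0.27^2$. ∎

### A.2 A reference coupling at each scale

For $s>0$, define
$$
J(s)=\min\Big\{\|y-\tilde z\|^2+\tfrac14\big\|\mathbb E[y-\tilde z\mid y]\big\|^2:\ y\sim\mu_s,\ \tilde z\sim\nu_s\Big\}.
$$
The second term is the barycentric transport cost studied by Gozlan and Juillet (2020), whose work suggested this choice.

The minimum is attained. Indeed, the set of couplings is weakly compact, and the first term is continuous on it. The second term is lower semicontinuous, because $\|\mathbb E[y-\tilde z\mid y]\|^2$ is the supremum of $2\mathbb E\langle\varphi(y),y-\tilde z\rangle-\|\varphi(y)\|^2$ over bounded continuous $\varphi$. Adding common noise to an optimal coupling of $\mu$ and $\nu$ shows that
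$$
0\le J(s)\le\tfrac54w^2.\tag{5}
$$

Fix $s$. Given $y_s$, draw $\tilde z$ according to a minimizing coupling, using independent randomness. Then $(y_s,\tilde z)$ is independent of the increments of $N$ after time $s$. For $\sigma\ge s$, put
$$
v=y_s-\tilde z,\qquad g_\sigma=\mathbb E[v\mid\mathcal A_\sigma]=\mathbb E[v\mid y_\sigma],\qquad e=S^\mu_s(y_s)-S^\nu_s(\tilde z).
$$
Scores have mean zero, so $\mathbb Ee=0$.

**Lemma 2.** *The function $J$ is nonincreasing, and*
$$
\|g_s-g_\sigma\|^2\le4\{J(s)-J(\sigma)\}\qquad(\sigma\ge s),\tag{6}
$$
$$
\mathbb E\langle v,e\rangle\le-\tfrac14\mathbb E\langle g_s,e\rangle,\tag{7}
$$
$$
\|\mathbb E[e\mid\mathcal A_\sigma]\|^2\le48\,\frac s\sigma\int_0^1\{J(s)-J(\sigma/\tau)\}\,d\tau\qquad(\sigma\ge2s).\tag{8}
$$

*Proof of (6).* The pair $(y_\sigma,y_\sigma-v)$ couples $\mu_\sigma$ and $\nu_\sigma$. Hence
$$
J(\sigma)\le\|v\|^2+\tfrac14\|g_\sigma\|^2=J(s)-\tfrac14\|g_s-g_\sigma\|^2.
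$$
This also proves monotonicity.

*Proof of (7).* The heat equation reads $\partial_r\mu_r+\operatorname{div}(\mu_rS^\mu_r/(2r))=0$. By (2) and (3), the field $S^\mu_r/(2r)$ is Lipschitz, uniformly for $r\in[s/2,s]$. Its flow therefore carries $\mu_s$ to $\mu_r$, and the same holds for $\nu$.

Move $y_s$ and $\tilde z$ along these two flows to time $r=(1-\epsilon)s$. This gives a coupling of $\mu_r$ and $\nu_r$ whose difference is
$$
v_\epsilon=v-\tfrac\epsilon2e+o(\epsilon)\quad\text{in }L^2.
$$
Its first coordinate is a function of $y_s$, so
$$
\begin{aligned}
J(s)\le J(r)&\le\|v_\epsilon\|^2+\tfrac14\|\mathbb E[v_\epsilon\mid y_s]\|^2\\
&=J(s)-\epsilon\big\{\mathbb E\langle v,e\rangle+\tfrac14\mathbb E\langle g_s,e\rangle\big\}+o(\epsilon).
\end{aligned}
$$
Letting $\epsilon\downarrow0$ proves (7).

*Proof of (8).* Put $r=(\sigma-s)/2$, so that $r\ge s/2$ and $r\ge\sigma/4$. Define
$$
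G=N_{s+r}-N_s,\qquad U=\tilde z+G,\qquad O_t=t\,(y_{s+r+1/t}-U).
$$
Then $U\sim\nu_{s+r}$. By time inversion, $O_t=tv+\beta_t$ for a Brownian motion $\beta$ independent of $(U,\tilde z,v)$.

For $\tau\in(0,1]$, let $\sigma_\tau=s+r+r/\tau$, which lies in $[\sigma,\sigma/\tau]$. The pair $(U,O_{[0,\tau/r]})$ generates the same $\sigma$-field as $U$ together with $\mathcal A_{\sigma_\tau}$. Put
$$
\hat v_\tau=\mathbb E[v\mid U,\mathcal A_{\sigma_\tau}],\qquad\bar v=\int_0^1\hat v_\tau\,d\tau,\qquad R=\int_0^1\|v-\hat v_\tau\|^2d\tau.
$$
We first bound $R$ by decrements of $J$, and then bound the left side of (8) by $R$.

*Step 1.* We have $y_\sigma-\bar v=U+r\beta'_{1/r}$, where $\beta'$ is the innovation process of $O$ given $U$. By the innovations theorem, $y_\sigma-\bar v\sim\nu_\sigma$. Thus $(y_\sigma,y_\sigma-\bar v)$ is admissible for $J(\sigma)$, and Jensen's inequality gives
$$
J(\sigma)\le\int_0^1\Big\{\|\hat v_\tau\|^2+\tfrac14\|\mathbb E[\hat v_\tau\mid\mathcal A_\sigma]\|^2\Big\}d\tau.
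$$
Here $\|\hat v_\tau\|^2=\|v\|^2-\|v-\hat v_\tau\|^2$. Since $\mathbb E[\hat v_\tau\mid\mathcal A_{\sigma_\tau}]=g_{\sigma_\tau}$, we also have
$$
\begin{aligned}
\|\mathbb E[\hat v_\tau\mid\mathcal A_\sigma]\|^2
&=\|g_{\sigma_\tau}\|^2+\big\|g_\sigma-g_{\sigma_\tau}-\mathbb E[v-\hat v_\tau\mid\mathcal A_\sigma]\big\|^2\\
&\le\|g_{\sigma_\tau}\|^2+2\|g_s-g_{\sigma_\tau}\|^2+2\|v-\hat v_\tau\|^2\\
&=\|g_s\|^2+\|g_s-g_{\sigma_\tau}\|^2+2\|v-\hat v_\tau\|^2.
\end{aligned}
$$
Substituting and using (6), we obtain
$$
J(\sigma)\le J(s)-\frac R2+\int_0^1\{J(s)-J(\sigma_\tau)\}\,d\tau.
$$
By monotonicity of $J$,
$$
R\le4\int_0^1\{J(s)-J(\sigma/\tau)\}\,d\tau.\tag{9}
$$

*Step 2.* Let $e^{-P}$ be a smooth positive probability density with $\nabla^2P\preceq\ell I$. For every $\lambda\in\mathbb R^q$,
$$
1=\int e^{-P(u-\lambda)}du\ge e^{-\ell|\lambda|^2/2}\int e^{\langle\lambda,\nabla P\rangle}e^{-P}.
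$$
The variational formula for relative entropy, optimized over $\lambda$, then shows that every law $Q$ of finite relative entropy satisfies
$$
\Big|\int\nabla P\,dQ\Big|^2\le2\ell\,\mathrm{KL}(Q\,\|\,e^{-P}).\tag{10}
$$
In particular, $\nabla P$ has mean zero under $e^{-P}$.

The conditional density of $\tilde z$ given $U$ is proportional to $\nu_s(u)e^{-|U-u|^2/(2r)}$. By (2), it has the above form with $\ell=1/s+1/r$, and
$$
\nabla P(\tilde z)=\zeta^\nu:=S^\nu_s(\tilde z)/s-G/r.
$$
Apply (10) to the conditional law of $\tilde z$ given $U$ and $\mathcal A_\sigma$, and take expectations. Data processing and Duncan's formula give
$$
\|\mathbb E[\zeta^\nu\mid U,\mathcal A_\sigma]\|^2\le2\ell\,I(\tilde z;O_{[0,1/r]}\mid U)\le2\ell\,I(v;O_{[0,1/r]}\mid U)=\frac{\ell R}r.
$$

In the same way, $\zeta^\mu=S^\mu_s(y_s)/s-G/r$ has conditional mean zero given $y_{s+r}$. Later increments of $N$ are independent of $(y_s,G)$, so $\mathbb E[\zeta^\mu\mid\mathcal A_\sigma]=0$. Since $e=s(\zeta^\mu-\zeta^\nu)$,
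$$
\|\mathbb E[e\mid\mathcal A_\sigma]\|^2\le\frac sr\Big(1+\frac sr\Big)R\le12\,\frac s\sigma R.
$$
Together with (9), this proves (8). ∎

### A.3 Proof of Theorem 1

Fix $s$ and use the reference coupling at that scale. We have
$$
z_s-\tilde z=v-\delta_s,\qquad S^\nu_s(z_s)-S^\nu_s(\tilde z)=\chi_s+e.
$$
Hence (3) gives $\mathbb E\langle v-\delta_s,\chi_s+e\rangle\ge\|\chi_s+e\|^2$. Use (7) and the identity $\mathbb E\langle v,\chi_s\rangle=\mathbb E\langle g_s,\chi_s\rangle$. With $h=\delta_s+g_s/4$, we get
$$
\mathbb E\langle\delta_s,\chi_s\rangle+\|\chi_s+e\|^2\le\mathbb E\langle g_s,\chi_s\rangle-\mathbb E\langle h,e\rangle.\tag{11}
$$

Define the deterministic functions
$$
\begin{aligned}
\alpha_j(s)&=2\{J(s)-J(2^{j+1}s)\}^{1/2},\\
p_j(s)&=\alpha_j(s)/4+\|\Delta_j\delta_s\|,\\
\gamma_j(s)&=\Big[48\cdot2^{-j}\int_0^1\{J(s)-J(2^js/\tau)\}\,d\tau\Big]^{1/2}.
\end{aligned}
$$
By (6) and orthogonality of martingale increments, $\|\Delta_jg_s\|\le\alpha_j(s)$. Therefore $\|\Delta_jh\|\le p_j(s)$.

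Expanding $g_s$ by (4) and applying Lemma 1 gives
$$
\mathbb E\langle g_s,\chi_s\rangle=\sum_{j\ge0}2^{-j}\mathbb E\langle\Delta_jg_s,\chi_{2^js}\rangle\le\sum_{j\ge0}2^{-j}\alpha_j\|\chi_{2^js}\|.
$$
Expanding $h$ in the same way, and applying (8) for $j\ge1$, gives
$$
-\mathbb E\langle h,e\rangle\le p_0\big(\|\chi_s\|+\|\chi_s+e\|\big)+\sum_{j\ge1}p_j\gamma_j.
$$
Since $p_0\|\chi_s+e\|\le\|\chi_s+e\|^2+p_0^2/4$, inequality (11) becomes
$$
\mathbb E\langle\delta_s,\chi_s\rangle\le\sum_{j\ge0}2^{-j}\alpha_j\|\chi_{2^js}\|+p_0\|\chi_s\|+\frac{p_0^2}4+\sum_{j\ge1}p_j\gamma_j.\tag{12}
$$
The reference coupling no longer appears in (12), so it need not be chosen measurably in $s$.

We now integrate (12) against $ds/s$. By (5) and monotonicity of $J$, for $\lambda\ge1$,
$$
\int_0^\infty\{J(s)-J(\lambda s)\}\frac{ds}s\le\tfrac54w^2\log\lambda.
$$
Together with Lemma 1, this gives
$$
\|\alpha_j\|_*\le2w\sqrt{j+1},\qquad\|\gamma_j\|_*\le8w\,2^{-j/2}\sqrt{j+1},
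$$
$$
\|p_0\|_*\le\frac w2+0.27D,\qquad\|p_j\|_*\le\frac w2\sqrt{j+1}+D.
$$
The measure $ds/s$ is invariant under dilation, and
$$
\sum_{j\ge0}2^{-j}\sqrt{j+1}\le\sqrt8,\qquad\sum_{j\ge1}2^{-j/2}(j+1)<10.7,\qquad\sum_{j\ge1}2^{-j/2}\sqrt{j+1}<5.1.
$$
Applying the Cauchy–Schwarz inequality to the four terms of (12), in order, we obtain
$$
\begin{aligned}
\frac{D^2}2&\le4wD+\Big(\frac w2+0.27D\Big)\frac D{\sqrt2}+\frac14\Big(\frac w2+0.27D\Big)^2+(43w^2+41wD)\\
&\le\frac{D^2}4+46wD+44w^2.
\end{aligned}
$$
As $D$ is finite, $D^2\le184wD+176w^2$, and so $D\le185w$. Finally, $|\mathbb E(Y-Z)|\le w$, whence
$$
\|Y-Z\|^2\le(185^2+1)\,w^2\le(200w)^2.\qquad∎
$$

### A.4 Proof of Theorem 2

Part 1 is Theorem 1. By the lemma of Johnson and Lindenstrauss (1984), any $m\ge2$ points of $\mathbb H$ can be mapped into $\mathbb R^c$, with $c\le C\log m$, so that each distance is multiplied by a factor in $[1,2]$. This proves part 2.

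For part 3, put $r=\varepsilon/(802L)$ and take an $r$-net of $\mathcal X$ with at most $(1+2\rho/r)^d$ points. Apply the same lemma to the images of these points in $\mathbb H$. By Kirszbraun's theorem, the resulting map extends to a $2$-Lipschitz map $\Pi:\mathbb H\to\mathbb R^c$. Set $f(x)=\Pi(\Phi(F_x))$.

Then $|f(x)-f(x')|\le400W_2(F_x,F_{x'})$, so $f$ is $400L$-Lipschitz. If $x_i$ and $x_j$ are net points within $r$ of $x$ and $x'$, then
$$
|f(x)-f(x')|\ge W_2(F_{x_i},F_{x_j})-800Lr\ge W_2(F_x,F_{x'})-802Lr.\qquad∎
$$

### A.5 Proof of Corollary 2

The lower bound follows from $W_1\le W_2$. For the upper bound, write $\mu=F_x$ and $\nu=F_{x'}$. Take a $W_1$-optimal coupling and condition it on the event that the distance is at most $2W_1(\mu,\nu)$. This event has probability at least $1/2$. The new marginals satisfy
$$
\mu'\le2\mu,\qquad\nu'\le2\nu,\qquad W_2(\mu',\nu')\le2W_1(\mu,\nu).
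$$

Peyre (2018, Theorem 1) proves that
$$
W_2(\mu,\mu')\le2\sup\Big\{\int\varphi\,d(\mu'-\mu):\int|\nabla\varphi|^2d\mu\le1\Big\}.
$$
Since $\operatorname{Var}_\mu(d\mu'/d\mu)\le1$, the Cauchy–Schwarz and Poincaré inequalities bound the supremum by $\sqrt{C_P}$. The same holds for $\nu$. Hence $W_2(\mu,\nu)\le2W_1(\mu,\nu)+4\sqrt{C_P}$, and Theorem 1 completes the proof. ∎

### A.6 Proof of Proposition 1

*Part 1.* For $k=0,\dots,3$, let $u_k$ be the unit vector at angle $k\pi/4$, and let $F_k=\mathcal N(0,u_ku_k^\top)$. Then $W_2^2(F_k,F_l)=2-2|\langle u_k,u_l\rangle|$. The resulting quadrilateral has squared sides $2-\sqrt2$ and squared diagonals $2$. In Hilbert space, the squared diagonals sum to at most the sum of the squared sides. Thus $4\le4\kappa^2(2-\sqrt2)$, which gives $\kappa>1.3$.

*Part 2.* Let $V$ be standard normal. Take smooth functions $\varphi_1,\dots,\varphi_d$ with disjoint compact supports and $\mathbb E|\varphi_i(V)|^p=1$. For $x\in[0,1]^d$, let $F_x$ be the law of $V+\epsilon\sum_ix_i\varphi_i(V)$.

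For small $\epsilon$, these transformations of $V$ are increasing, equal the identity outside a compact set, and are close to the identity in $C^3$. Hence every $F_x$ is log-concave. Monotone couplings are optimal on $\mathbb R$, so $W_p(F_x,F_{x'})=\epsilon|x-x'|_p$.

A mirror with distortion $\kappa$ is Lipschitz and therefore differentiable at some interior point. Its derivative there, divided by $\epsilon$, is a linear map $A$ with $|u|_p\le|Au|\le\kappa|u|_p$. The average of $|Au|^2$ over $u\in\{-1,1\}^d$ lies in $[d^{2/p},\kappa^2d^{2/p}]$. It also equals the sum of the squared column norms of $A$, which lies in $[d,\kappa^2d]$. Therefore $\kappa\ge d^{|1/p-1/2|}$.

*Part 3.* Andoni et al. (2018) prove that the square root of any finite metric embeds in $W_2$ over $\mathbb R^3$ with distortion arbitrarily close to one. Apply this to a bounded-degree expander on $m$ vertices. For any map into Hilbert space, the spectral gap bounds the mean squared distance over all pairs by $C$ times the mean over edges. The mean graph distance is of order $\log m$, so $\kappa^2\ge C^{-1}\log m$. ∎
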